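\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill$\square$\medskip}
\def\eps{\epsilon}
\def\Pr{{\sf Pr}}
\def\E{{\sf E}}
\def\R{{\mathbb R}}
\def\SQ{{\rm SQ}}
\def\shell{{\cal E}}

\begin{document}

\title{Beyond Chi-Squared: Sharp Thresholds for Hidden Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\it hidden hubs} model of Kannan and Vempala, an $n\times n$ matrix has independent $N(0,\sigma_0^2)$ entries, except that each of $k$ unknown rows contains $k$ entries of a larger variance $\sigma_1^2=\rho\sigma_0^2$. They showed how to find these rows for $k$ polynomially below $\sqrt n$ when $\rho>2$, and for $k\ge c\sqrt n(\ln n)^{1/4}$ when $\rho=2$. For $\rho\le2$ they proved statistical query lower bounds.

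We give matching upper and lower bounds for every fixed $\rho>1$. First, we determine the threshold for finding the hubs, with its leading constant. A linear-time algorithm succeeds above it, and every algorithm fails below it, regardless of running time. At $\rho=2$ the threshold is $(1+\sqrt2)\sqrt n(\pi\ln n)^{1/4}$, so $O(\sqrt n)$ hubs cannot be recovered. This answers a question of Kannan and Vempala. Second, when the planted entries form a submatrix and $\rho\ge2$, we find it in polynomial time for $k\ge n^{1/\rho}/(\ln n)^C$, for every constant $C$. Third, we determine the statistical query complexity of the submatrix problem up to a factor $1+o(1)$ in the exponent whenever it is superpolynomial. It follows that statistical algorithms cannot go below the range of our second result. The lower bound comes from a hypercontractive inequality that applies when the chi-squared divergence is infinite.
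\end{abstract}

\section{Introduction}

For many problems in which a structure of size $k$ is planted in a random $n\times n$ matrix, the known efficient algorithms stop at $k\approx\sqrt n$. A planted clique can be found when $k=\Omega(\sqrt n)$ \cite{AKS}, and statistical algorithms need superpolynomially many queries for the bipartite version when $k\le n^{1/2-\delta}$ \cite{FGRVX}. Kannan and Vempala \cite{KV} discovered that Gaussian entries of larger variance behave differently. Once the planted variance is more than twice the background variance, one can go polynomially below $\sqrt n$, even if the planted entries of different rows lie in unrelated columns.

\paragraph{Model.}
Let $p_0=N(0,\sigma_0^2)$ and $p_1=N(0,\sigma_1^2)$, where $\rho=\sigma_1^2/\sigma_0^2>1$ is fixed. We scale so that $\sigma_0=1$. There is a set $S\subseteq[n]$ of $k$ {\it hubs}, and each $i\in S$ has a set $T_i\subseteq[n]$ of $k$ columns. The $n\times n$ matrix $A$ has independent entries, with $A_{ij}\sim p_1$ if $i\in S$ and $j\in T_i$, and $A_{ij}\sim p_0$ otherwise. Given $A$, $k$ and $\rho$, we want to find $S$. In the {\it submatrix model}, all the $T_i$ equal one set $T$.

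The main theorem of \cite{KV} has three parts. For $\rho>2$, the hubs can be found efficiently when $k\ge n^{1/2-\delta}$ for some $\delta=\delta(\rho)>0$; the detailed bound has order $n^{1/\rho}(\ln n)^{\frac32(1-1/\rho)}$. For $\rho\le2$ and $k=n^{1/2-\delta}$, statistical algorithms cannot detect the hubs with polynomially many queries. For $\rho=2$, it suffices that $k$ be a large multiple of $\sqrt n(\ln n)^{1/4}$. There is no lower bound in \cite{KV} for any fixed $\rho>2$, and the authors ask whether $k=O(\sqrt n)$ is achievable at $\rho=2$. We study the general form of their question.

\medskip
{\it Q. For each variance ratio, what is the smallest $k$ at which the hubs can be found?}

\paragraph{Main results.}
Write $\E_0,\E_1$ for expectation under $p_0,p_1$, and put
\[
a=\frac{\rho}{\rho-1},\qquad \alpha=\min\{a,2\},\qquad \eps=\frac kn,\qquad
L(x)=\frac{p_1(x)}{p_0(x)}=\rho^{-1/2}e^{x^2/(2a)} .
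\]
Thus $1-1/\alpha$ equals $1/2$ for $\rho\le2$ and $1/\rho$ for $\rho\ge2$. A Gaussian integral gives
\begin{equation}\label{eq:psi}
\psi(b):=\ln\E_0L^b=-\frac b2\ln\rho-\frac12\ln\Big(1-\frac ba\Big)\qquad(b<a),
\end{equation}
and $\psi(b)=\infty$ for $b\ge a$. The divergence $\chi^2=e^{\psi(2)}-1$ is $(\rho(2-\rho))^{-1/2}-1$ for $\rho<2$ and is infinite otherwise. For $0\le\lambda<\alpha$ define
\begin{equation}\label{eq:J}
J(\lambda)=\lambda(1-\lambda)\cdot
\begin{cases}
1/2, & \rho\le2,\\[2pt]
\dfrac{\Gamma(2-a)\Gamma(a-\lambda)}{(a-1)\Gamma(2-\lambda)}, & \rho>2,
\end{cases}
\qquad\qquad C_\rho=\min_{0<\lambda<1}\frac{1-\lambda/\alpha}{J(\lambda)} .
\end{equation}
Since $J$ is positive on $(0,1)$ and vanishes at both ends, the minimum is attained at some $\lambda_*\in(0,1)$. For $\rho\le2$ it equals $(1+\sqrt2)^2$. All limits are taken as $n\to\infty$, and ``with high probability'' means with probability $1-o(1)$.

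\begin{theorem}\label{thm:main}
Fix $\rho>1$ and $0<\eta<1$, and let
\[
k_*=\begin{cases}
(1+\sqrt2)\sqrt{n\ln n/\chi^2}, & \rho<2,\\[2pt]
(1+\sqrt2)\sqrt n\,(\pi\ln n)^{1/4}, & \rho=2,\\[2pt]
\sqrt\rho\; n^{1/\rho}\big(\sqrt\pi\,C_\rho\ln^{3/2}n\big)^{1-1/\rho}, & \rho>2.
\end{cases}
\]
\begin{enumerate}
\item If $k\ge(1+\eta)k_*$, an $O(n^2)$-time algorithm finds $S$ with high probability, for every choice of $S$ and the $T_i$.
\item If $1\le k\le(1-\eta)k_*$, and $S$ and the $T_i$ are independent and uniformly random, then every algorithm, efficient or not, finds $S$ with probability $o(1)$.
\item With the same random choices, suppose that $\rho<2$ and $k=o(\sqrt n)$, or that $\rho\ge2$ and $k\le n^{1/\rho}/\sqrt{\ln n}$. Then $A$ is within total variation distance $o(1)$ of a matrix with no hubs.
\end{enumerate}
\end{theorem}

So the answer to the question of \cite{KV} at $\rho=2$ is no, and their upper bounds for $\rho\ge2$, read up to constant factors, have the best possible order. In the submatrix model those bounds can be beaten by any power of $\ln n$.

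\begin{theorem}\label{thm:sub}
Fix $\rho\ge2$ and $C>0$. In the submatrix model with $k\ge n^{1/\rho}/(\ln n)^C$, a randomized polynomial-time algorithm finds $S$ with high probability.
\end{theorem}

To see whether one can go further, we use the detection problem for which the lower bounds of \cite{KV} are proved. A sample is a column, and with probability $k/n$ all its coordinates in $S$ are planted. Let $\SQ(m)$ be the least number of queries to the oracle VSTAT$(m)$ that suffices to detect the planting (see Section~\ref{sec:sq}). This oracle has the accuracy of $m$ samples, so a square matrix corresponds to $m=n$. Define
\begin{equation}\label{eq:r}
r_*(m)=\sup_{1<b<\alpha}\frac{[\,b\ln(n/k)-\ln m\,]_+}{\psi(b)} .
\end{equation}

\begin{theorem}\label{thm:sq}
Fix $\rho>1$ and $c>0$, and let $k\ge n^c$ and $m\ge n$. If $r_*(m)$ is bounded, then $\SQ(m)\le n^{O(1)}$. If $r_*(m)\to\infty$, then
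\[
\SQ(m)=(n/k)^{(1+o(1))\,r_*(m)} .
\]
\end{theorem}

\begin{corollary}\label{cor:sq}
Let $k=n^{1-1/\alpha}/\Delta\ge n^c$.
\begin{enumerate}
\item For $\rho\ge2$, $\SQ(n)$ is polynomially bounded if and only if $\Delta\le(\ln n)^{O(1)}$. For $\rho<2$, it is polynomially bounded if and only if $\Delta=O(1)$.
\item For every $\rho>1$, if $\Delta=n^\delta$ with $\delta>0$ fixed, then $\SQ(n^{1+\delta})=n^{\Theta(\ln n)}$.
\end{enumerate}
\end{corollary}

In the setting of the second item, \cite[Theorem 5.1]{KV} gives $n^{\Omega(\ln n)}$ for $\rho<2$ and $n^{\Omega(\ln n/\ln\ln n)}$ for $\rho=2$. For $\rho>2$, the corollary shows that statistical algorithms cannot improve the exponent $1/\rho$ by using the submatrix structure.

A single hub is close to a sample from a sparse mixture, and the exponent $1-1/\alpha$ is the detection boundary for that mixture, found by Cai, Jeng and Jin \cite{CJJ} (see also \cite{CW}). Recovering all the hubs depends on the error exponents just above this boundary. When $\chi^2$ is finite, Ligo, Moustakides and Veeravalli \cite{LMV} computed the exponent of the likelihood ratio test by a Chernoff bound and a change of measure. Our proof of Theorem~\ref{thm:main} follows that classical scheme. Its case $\rho<2$ is close to their work, with a constant of the form familiar from exact support recovery \cite{GS}. The additional work lies in the exponents for $\rho\ge2$ and in handling exactly $k$ planted entries per row.

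For submatrices, statistical limits of detecting a variance shift are studied in \cite{OJBH}. The planted clique reductions of \cite{BBH} cover many pairs of distributions, but their tail conditions on $\ln L$ fail for fixed $\rho>1$. Guessing a few planted vertices is an idea of Alon, Krivelevich and Sudakov \cite{AKS}. It also underlies the dense subgraph algorithm of \cite{BCCFV}, which, as noted in \cite{KV}, can be combined with thresholding to detect a Gaussian submatrix when $\rho>2$.

\paragraph{Techniques.}
Suppose we have guessed $r$ rows of the planted submatrix. Restricted to those rows, the columns form a sparse mixture in $\R^r$, and the likelihood ratio of its planted component has $b$-th moment $e^{r\psi(b)}$. The number $r_*(m)$ is the least $r\ge0$ for which $m\eps^be^{r\psi(b)}\ge1$ for all $b\in(1,\alpha)$. We show that slightly more than $r_*$ correct guesses make the planted columns visible. When $\rho\ge2$, $\psi$ blows up at $\alpha$. Each guess then gains a power of $\ln n$, whereas for a planted clique it gains a constant factor.

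The lower bound says that guessing is optimal among statistical algorithms. The usual proofs \cite{FGRVX,KV} bound pairwise correlations of likelihood ratios, which are infinite for overlapping plantings when $\rho\ge2$. We instead consider the operator that sends a query to its planted mean, viewed as a function of $S$. We bound its norm from $L^{b/(b-1)}$ to $L^\ell$, using only the $b$-th moment of the likelihood ratio. By the standard tensorization argument for hypercontractivity \cite{Bon,Bec}, this reduces to an inequality in one coordinate. The resulting bound, Theorem~\ref{thm:general}, holds for arbitrary entry distributions.

We keep $\rho$ fixed and the matrix square, as in the main theorem of \cite{KV}; some detailed statements there also allow rectangular matrices and $\rho\to2$. Hardness of the submatrix model for all polynomial-time algorithms, say by a reduction from planted clique, is not proved here.

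\paragraph{Summary of algorithms.}
In the general model, give each row $x\in\R^n$ the score
\[
Z(x)=\sum_{j=1}^n\ln W(x_j),\qquad W=1-\eps+\eps L,
\]
and output the $k$ rows with the highest scores. This is the log-likelihood ratio of the sparse mixture, and it takes the place of the truncated sums of \cite{KV}. In the submatrix model, guess $r$ rows, keep the columns whose restriction to those rows lies in a certain spherical shell, and rank the other rows by their number of large entries in the kept columns. Running times count arithmetic operations and evaluations of $\exp$ and $\ln$. Implicit constants may depend on the fixed parameters.

\section{$k\ge(1+\eta)k_*$}

In this section we prove the first part of Theorem~\ref{thm:main}. Let $F=p_0^{\otimes n}$ and
\[
H_k(\lambda)=-n\ln\E_0W^\lambda=-\ln\E_Fe^{\lambda Z}.
\]

\subsection{Moments of the score}

\begin{lemma}\label{lem:H}
Fix $\kappa>0$ and $0<\lambda<\alpha$. If $k\sim\kappa k_*$, then $H_k(\lambda)/\ln n\to\kappa^\alpha C_\rho J(\lambda)$.
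\end{lemma}
\begin{proof}
Put $U=\eps(L-1)\ge-\eps$ and $\phi(u)=1+\lambda u-(1+u)^\lambda$. Since $\E_0U=0$, we have $\E_0W^\lambda=1-\E_0\phi(U)$. So it suffices to prove that $n\E_0\phi(U)/\ln n$ has the stated limit.

Let $\mu=\max\{1,\lambda\}<\alpha$. Near zero, $\phi(u)=\frac12\lambda(1-\lambda)u^2+O(|u|^3)$. Also $|\phi(u)|=O(u^2)$ for $u\ge-1/2$, and $|\phi'(u)|=O(\min\{u,u^{\mu-1}\})$ for $u\ge0$. The Gaussian tail estimate gives
\begin{equation}\label{eq:tail}
\tau(y):=p_0(L>y)=p_0\Big(|x|>\sqrt{2a\ln(\sqrt\rho\,y)}\Big)\sim\frac{(\sqrt\rho\,y)^{-a}}{\sqrt{\pi a\ln y}}\qquad(y\to\infty).
\end{equation}

{\it Case $\rho<2$.} By dominated convergence, $\eps^{-2}\E_0\phi(U)\to J(\lambda)\chi^2$. By the definition of $k_*$, $n\eps^2\chi^2\sim\kappa^2C_\rho\ln n$.

{\it Case $\rho=2$.} Fix a small $\delta>0$. The function $L^2p_0$ is the constant $1/(2\sqrt{2\pi})$. The event $U\le\delta$ is an interval $|x|\le x_0$ with $x_0^2\sim4\ln(1/\eps)\sim2\ln n$. Therefore
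\[
\E_0[U^2;\,U\le\delta]=\eps^2\Big(\frac{x_0}{\sqrt{2\pi}}+O(1)\Big)\sim\eps^2\sqrt{\frac{\ln n}{\pi}} .
\]
On this event $\phi(U)=(J(\lambda)+O(\delta))U^2$. As $\tau(y)=O(y^{-2})$ and $\mu<2$, the complement contributes $O(\E_0[(\eps L)^\mu;\,L>\delta/\eps])=O_\delta(\eps^2)$, which is of lower order. Now use $n\eps^2\sqrt{\ln n/\pi}\sim\kappa^2C_\rho\ln n$, and let $\delta\to0$.

{\it Case $\rho>2$.} Here $1<a<2$. The event $U\le0$ contributes $O(\eps^2)=o(\tau(1/\eps))$, and
\[
\frac{\E_0[\phi(U);\,U>0]}{\tau(1/\eps)}=\int_0^\infty\phi'(u)\,\frac{\tau(1+u/\eps)}{\tau(1/\eps)}\,du .
\]
By (\ref{eq:tail}), the ratio in the integrand tends to $u^{-a}$. We have $\tau(y)=\Theta(y^{-a}(1+\ln y)^{-1/2})$ for $y\ge1$, and $\ln(1/\eps)\le\ln(1+u/\eps)+[\ln(1/u)]_+$. Hence the ratio is $O\big(u^{-a}\sqrt{1+[\ln(1/u)]_+}\big)$, uniformly in $\eps$. Since $\mu<a<2$, dominated convergence applies. After an integration by parts, the limit is a beta integral:
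\[
\int_0^\infty\phi'(u)u^{-a}\,du=\frac{\lambda(1-\lambda)}{a-1}\int_0^\infty u^{1-a}(1+u)^{\lambda-2}\,du=J(\lambda).
\]
Finally $a\ln(1/\eps)\sim\ln n$, so $n\tau(1/\eps)\sim n(\eps/\sqrt\rho)^a/\sqrt{\pi\ln n}\sim\kappa^aC_\rho\ln n$.
\end{proof}

\subsection{Non-hub scores are small and hub scores are large}

\begin{lemma}\label{lem:upper}
For every $0<\lambda<1$, the $k$ highest scores belong to the hubs with probability at least $1-2n^{1-\lambda}k^\lambda e^{-H_k(\lambda)}$.
\end{lemma}
\begin{proof}
Let $t=\ln(n/k)$. For a non-hub, Markov's inequality gives $\Pr(Z\ge t)\le e^{-\lambda t-H_k(\lambda)}$. For a hub, the weighted AM--GM inequality gives
\[
\E e^{(\lambda-1)Z}=(\E_1W^{\lambda-1})^k(\E_0W^{\lambda-1})^{n-k}
\le\big(\eps\E_1W^{\lambda-1}+(1-\eps)\E_0W^{\lambda-1}\big)^n=(\E_0W^\lambda)^n .
\]
So $\Pr(Z\le t)\le e^{(1-\lambda)t-H_k(\lambda)}$. Take a union bound over the $k$ hubs and at most $n$ non-hubs.
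\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Take $\lambda=\lambda_*$, so that $C_\rho J(\lambda)=1-\lambda/\alpha>0$. As a function of $\eps\in[0,1]$, $\E_0W^\lambda$ is concave, is at most $1$, and equals $1$ at $\eps=0$. Hence $H_k(\lambda)$ is nondecreasing in $k$. By Lemma~\ref{lem:H}, there is a constant $K$ such that $H_k(\lambda)\ge2\ln n$ for all $k\ge Kk_*$ and large $n$. In that range the error in Lemma~\ref{lem:upper} is at most $2/n$. For $(1+\eta)k_*\le k\le Kk_*$ we have
\[
n^{1-\lambda}k^\lambda=n^{1-\lambda/\alpha+o(1)},\qquad e^{-H_k(\lambda)}\le n^{-(1+\eta)^\alpha(1-\lambda/\alpha)+o(1)},
\]
and the product tends to zero.
\end{proof}

The score increases with each $|x_j|$. So the same algorithm succeeds if the hubs have more than $k$ planted entries, or if these entries have unequal variances, all at least $\sigma_1^2$.

\section{$k\le(1-\eta)k_*$}

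In this section $S$ and the $T_i$ are independent and uniformly random. Let $Q_j$ be the law of a row with $j$ planted entries in uniformly random positions. Given $S$, the rows are independent, and each hub has law $Q_k$. The density of $Q_k$ with respect to $F$ is
\begin{equation}\label{eq:Y}
Y(x)={n\choose k}^{-1}\sum_{|T|=k}\ \prod_{j\in T}L(x_j).
\end{equation}

\subsection{Some hub is outranked}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
The posterior probability of a set $S$ is proportional to $\prod_{i\in S}Y(A_i)$, where $A_i$ is row $i$. So the optimal algorithm outputs the $k$ rows with the largest $Y$. As $Y$ is analytic and nonconstant, its law has no atoms, and we can choose $t$ so that $B=\{Y>t\}$ has $F(B)=(\ln n)/n$. With high probability some non-hub lies in $B$. In that case the optimal algorithm fails unless all the hubs lie in $B$. It therefore suffices to show that $Q_k(B)^k\to0$.

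By passing to subsequences, assume $k/k_*\to\kappa_0\in[0,1)$. We will choose $\kappa\in(\kappa_0,1)$. Put $k'=\lceil\kappa k_*\rceil$, and for the rest of the proof define $Z$ and $H=H_{k'}$ with the weight $k'/n$. Let $M$ be the law with density $e^Z$ with respect to $F$. It is the mixture of the $Q_j$ with $j\sim{\rm Bin}(n,k'/n)$. The function $Y$ is symmetric, and it does not decrease when a coordinate is multiplied by $\sqrt\rho$. Hence $Q_j(B)$ is nondecreasing in $j$, and a Chernoff bound gives
\begin{equation}\label{eq:compare}
Q_k(B)\le M(B)+\Pr\big({\rm Bin}(n,k'/n)<k\big)\le M(B)+e^{-n^{\Omega(1)}} .
\end{equation}

Suppose first that $\kappa_0=0$. Fix $b\in(1,\alpha)$. By H\"older's inequality and Lemma~\ref{lem:H},
\[
M(B)\le F(B)^{1-1/b}e^{-H(b)/b}=n^{-(1-1/b)+\kappa^\alpha C_\rho|J(b)|/b+o(1)} .
\]
This tends to zero if $\kappa$ is small enough, and then $Q_k(B)\to0$.

Now suppose that $\kappa_0>0$, so that $k=n^{1-1/\alpha+o(1)}$. Choose $\kappa$ with $\kappa^\alpha>1/\alpha$, and let
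\[
h(\lambda)=1-\lambda/\alpha-\kappa^\alpha C_\rho J(\lambda).
\]
By (\ref{eq:J}), $h(\lambda)\ge(1-\kappa^\alpha)(1-\lambda/\alpha)>0$ on $[0,1]$, with equality at $\lambda_*$. Thus $h(\lambda_*)<1-1/\alpha=h(1)<h(0)$, and $h$ attains its minimum on $[0,1]$ at an interior point $\lambda$. At that point, $-\kappa^\alpha C_\rho J'(\lambda)=1/\alpha$.

Let $\nu$ be the law with density $e^{\lambda Z+H(\lambda)}$ with respect to $F$. For each small fixed $s$ of either sign, Lemma~\ref{lem:H} gives
\[
\frac{\ln\E_\nu e^{sZ}}{\ln n}\ \longrightarrow\ \kappa^\alpha C_\rho\big(J(\lambda)-J(\lambda+s)\big)=\frac s\alpha+O(s^2).
\]
By Markov's inequality, the event $I=\{|Z/\ln n-1/\alpha|\le h(\lambda)/2\}$ has $\nu(I)\to1$. On $I$, both
\[
n\,\frac{dF}{d\nu}=ne^{-\lambda Z-H(\lambda)}\qquad\mbox{and}\qquad k\,\frac{dM}{d\nu}=ke^{(1-\lambda)Z-H(\lambda)}
\]
are at least $n^{h(\lambda)/2-o(1)}$. Integrating the first over $I\cap B$ and the second over $I\setminus B$, we get
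\[
nF(B)+k\,(1-M(B))\ge n^{h(\lambda)/2-o(1)} .
\]
As $nF(B)=\ln n$, it follows that $k(1-M(B))\to\infty$. By (\ref{eq:compare}), $k(1-Q_k(B))\to\infty$, and so $Q_k(B)^k\to0$.
\end{proof}

\subsection{Smaller plantings are undetectable}

The next lemma uses a conditional Jensen step familiar from information theory (see, e.g., \cite{Hay}). It holds for any pair of distributions with likelihood ratio $L$.

\begin{lemma}\label{lem:renyi}
For $1<b\le2$, the function $Y$ in (\ref{eq:Y}) satisfies $\E_FY^b\le\exp(n\eps^b\,\E_0L^b)$.
\end{lemma}
\begin{proof}
We have $\E_FY^b=\E_{Q_k}Y^{b-1}$. Condition on the planted set $T$ and on the entries in it. With $T'$ a uniformly random $k$-set, the conditional mean of $Y$ is
\[
\E_{T'}\prod_{j\in T\cap T'}L(x_j)\le\sum_{V\subseteq T}\Pr(V\subseteq T')\prod_{j\in V}L(x_j)\le\prod_{j\in T}(1+\eps L(x_j)).
\]
The function $t^{b-1}$ is concave and subadditive. Therefore
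\[
\E_FY^b\le\big(\E_1(1+\eps L)^{b-1}\big)^k\le\big(1+\eps^{b-1}\E_0L^b\big)^k\le\exp(n\eps^b\,\E_0L^b).
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
The likelihood ratio $X$ of the whole matrix is also of the form (\ref{eq:Y}), with rows in place of entries and $Y$ in place of $L$. Two applications of Lemma~\ref{lem:renyi} show that, for a matrix with no hubs,
\[
\ln\E X^b\le n\eps^b\exp\big(n\eps^be^{\psi(b)}\big).
\]
For $\rho<2$ take $b=2$. For $\rho\ge2$ take $b=a(1-1/\ln n)$, so that $e^{\psi(b)}\le\sqrt{\ln n}$ and $n\eps^b\le e(\ln n)^{-b/2}$. In both cases the right side tends to zero, and $b$ is bounded away from $1$. By Jensen's inequality the Kullback--Leibler divergence is at most $(b-1)^{-1}\ln\E X^b$. Pinsker's inequality finishes the proof.
\end{proof}

\section{Planted entries in a submatrix}\label{sec:sub}

In this section $k\ge n^c$ and $m\ge n/\ln^2n$. We prove the following bound for every $\rho>1$, and deduce Theorem~\ref{thm:sub} from it.

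\begin{theorem}\label{thm:time}
Let $r_*=r_*(n/\ln^2n)$. In the submatrix model, a randomized algorithm finds $S$ with high probability in time $n^{O(1)}(n/k)^{r_*+O(\ln(2+r_*))}$.
\end{theorem}

\subsection{The number of guesses}

The function $\psi$ is convex, with $\psi(1)=0$ and $\psi'(1)=\frac12(\rho-1-\ln\rho)>0$. Decreasing $c$ if necessary, assume that $b_0:=1+c/2<\alpha$. Since $\eps\ge1/n$,
\begin{equation}\label{eq:b0}
m\eps^b\ge m\eps\,n^{-c/2}\ge n^{c/2}/\ln^2n\qquad(1\le b\le b_0).
\end{equation}
So for large $n$ only $b>b_0$ contributes to (\ref{eq:r}). In particular $r_*(m)\le2\ln n/\psi(b_0)=O(\ln n)$. Note also that $r_*(m)$ is nonincreasing in $k$.

\begin{lemma}\label{lem:r}
Suppose that $\ln m\sim\ln n$ and that $\Delta=(n/k)m^{-1/\alpha}$ satisfies $2\le\Delta\le n^{o(1)}$. Then
\[
r_*(m)\sim\frac{2\ln\Delta}{\ln(1+\chi^2)}\quad(\rho<2),\qquad\qquad
r_*(m)\sim\frac{2a\ln\Delta}{\ln(\ln n/\ln\Delta)}\quad(\rho\ge2).
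\]
\end{lemma}
\begin{proof}
Write $b=\alpha(1-\theta)$ and $x=\ln m/\ln\Delta\to\infty$. The numerator in (\ref{eq:r}) is $[b-\theta x]_+\ln\Delta$. It is at most $\alpha\ln\Delta$, it vanishes unless $\theta\le2/x$, and it is $(\alpha-o(1))\ln\Delta$ at $\theta=1/(x\ln x)$. If $\rho<2$, then $\psi(b)\to\psi(2)$ uniformly for $\theta\le2/x$. If $\rho\ge2$, then $\psi(b)=\frac12\ln(1/\theta)+O(1)$ by (\ref{eq:psi}). This is at least $(\frac12-o(1))\ln x$ for $\theta\le2/x$, and it is $(\frac12+o(1))\ln x$ at $\theta=1/(x\ln x)$.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:sub}, the choice $m=n/\ln^2n$ gives $\Delta\le(\ln n)^{C+2/a}$. By the lemma and monotonicity, $r_*(m)\le2aC+4+o(1)$. So Theorem~\ref{thm:time} implies Theorem~\ref{thm:sub}.

\subsection{Planted columns stand out in a shell}

\begin{lemma}\label{lem:shell}
Let $r_*=r_*(m)$ and let $n$ be large. There are an integer $r=r_*+O(\ln(2+r_*))$ and an explicit spherical shell $\shell\subset\R^r$ such that $u=p_0^{\otimes r}(\shell)$ and $v=p_1^{\otimes r}(\shell)$ satisfy
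\[
v\ge2u,\qquad m\eps v\ge100,\qquad m\eps^2v^2\ge100u .
\]
\end{lemma}
\begin{proof}
Let $r=\lceil r_*\rceil+j$, where $j=\lceil K\ln(2+r_*)\rceil$ and $K$ is a large constant. Let $b$ minimize the convex function
\[
g(b)=\ln m+b\ln\eps+r\psi(b)
\]
over $[1,2]$. The minimum is attained, and $b<a$, because $\psi$ tends to infinity at $a$. Put $y=r\psi'(b)$ and $z=\eps e^y=e^{g'(b)}$. By optimality, $z\le1$ if $b>1$, and $z\ge1$ if $b<2$. In all cases,
\begin{equation}\label{eq:z}
z^{1-b}\ge1\qquad\mbox{and}\qquad z^{2-b}\ge1 .
\end{equation}
For $x\in\R^r$ let $X(x)=\sum_i\ln L(x_i)=\|x\|^2/(2a)-\frac r2\ln\rho$, and define $\shell=\{y\le X\le y+1\}$. Then $v\ge e^yu$. As $y\ge r\psi'(1)$, this gives $v\ge2u$ when $K$ is large.

Let $\nu$ have density $e^{bX-r\psi(b)}$ with respect to $p_0^{\otimes r}$, that is, $\nu=N(0,a/(a-b))^{\otimes r}$. Under $\nu$, the variable $V=(a-b)\|x\|^2/(2a)$ has the gamma law with shape $r/2$ and scale $1$. By (\ref{eq:psi}), $X-y=(V-r/2)/(a-b)$. By Stirling's formula, the density of $V$ is $\Omega(r^{-1/2})$ on $[r/2,\,r/2+a]$. Using (\ref{eq:psi}) again,
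\[
\nu(\shell)=\Omega\big((a-b)/\sqrt r\big)=\Omega\big(e^{-2\psi(b)}/\sqrt r\big).
\]
Now $v=\E_\nu[e^{(1-b)X+r\psi(b)};\,\shell]\ge e^{(1-b)y+r\psi(b)-1}\nu(\shell)$. Consequently
\[
m\eps v\ge z^{1-b}e^{g(b)-1}\nu(\shell),\qquad
\frac{m\eps^2v^2}{u}\ge z\cdot m\eps v\ge z^{2-b}e^{g(b)-1}\nu(\shell).
\]
By (\ref{eq:z}), both quantities are $\Omega(e^{g(b)-2\psi(b)}/\sqrt r)$, with a constant depending only on $\rho$.

If $b\le b_0$, then $e^{g(b)-2\psi(b)}\ge m\eps^b$. This is much larger than $\sqrt r$, by (\ref{eq:b0}) and $r=O(\ln n)$. If $b>b_0$, then $g(b)\ge j\psi(b)$ by the definition of $r_*$ (and by continuity if $b=2$). So
\[
\frac{e^{g(b)-2\psi(b)}}{\sqrt r}\ge\frac{e^{(j-2)\psi(b_0)}}{\sqrt{r_*+1+j}},
\]
which exceeds any given constant, uniformly in $r_*$, once $K$ is large enough.
\end{proof}

Since $r=O(\ln n)$ and $k\ge n^c$, a uniformly random $r$-set $R\subseteq[n]$ satisfies
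\begin{equation}\label{eq:guess}
\Pr(R\subseteq S)\ge\Big(\frac{k-r}{n}\Big)^r\ge\frac{\eps^r}{2}.
\end{equation}

\subsection{A correct guess finds all the hubs}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Apply Lemma~\ref{lem:shell} with $m=n/\ln^2n$. It gives
\begin{equation}\label{eq:kv}
kv\ge100\ln^2n,\qquad (kv)^2\ge100\,nu\ln^2n .
\end{equation}
Let $B_{ij}$ be the indicator of $|A_{ij}|>1$, and let $\gamma=p_1(|x|>1)-p_0(|x|>1)>0$. The algorithm repeats the following steps $\lceil\eps^{-r}\ln n\rceil$ times.
\begin{enumerate}
\item Choose a random set $R$ of $r$ rows, and let $U=\{j:(A_{ij})_{i\in R}\in\shell\}$.
\item Let $S'$ consist of $R$ and the $k-r$ other rows with the largest $\sum_{j\in U}B_{ij}$.
\item Let $T'$ consist of the $k$ columns with the largest $\sum_{i\in S'}B_{ij}$.
\end{enumerate}
It outputs the $S'$ from a round in which the sum of $B$ over $S'\times T'$ is largest. The running time is as claimed.

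By (\ref{eq:guess}), with high probability some round has $R\subseteq S$. Consider the first such round; its choice of $R$ is independent of $A$. Then $|U\cap T|\sim{\rm Bin}(k,v)$, and $\E|U|\le nu+kv\le(kv)^2/\ln^2n$ by (\ref{eq:kv}). By the Chernoff and Markov inequalities, with high probability
\[
|U\cap T|\ge kv/2,\qquad |U|\le(kv)^2/\ln^{3/2}n .
\]
Condition on such a $U$. It is independent of the rows outside $R$. In step 2, the mean for a hub exceeds the mean for a non-hub by at least $\gamma kv/2$. By Hoeffding's inequality, a given row deviates from its mean by $\gamma kv/4$ or more with probability at most $2\exp(-\frac18\gamma^2\ln^{3/2}n)$. So $S'=S$ with high probability.

It remains to show that, with high probability, $S\times T$ is the unique $k\times k$ submatrix of $B$ with the largest sum. On that event the round above also has $T'=T$, and the output is $S$. Consider any pair $(S',T')$ of $k$-sets with $|S'\setminus S|=i$ and $|T'\setminus T|=j$. There are at most $n^{2(i+j)}$ such pairs. Passing from $S\times T$ to $S'\times T'$ replaces $w\ge k(i+j)/2$ planted entries by $w$ non-planted ones. By Hoeffding's inequality, the sum fails to decrease with probability at most $e^{-\gamma^2w}$. Finally, $\sum_{i+j\ge1}(n^2e^{-\gamma^2k/2})^{i+j}=o(1)$.
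\end{proof}

\section{Statistical algorithms and matching lower bounds}\label{sec:sq}

For $S\subseteq[n]$, let $G_S$ be the product law with coordinates from $p_1$ on $S$ and from $p_0$ elsewhere. Let $F_S=(1-\eps)F+\eps G_S$. The detection problem is to decide whether an unknown distribution is $F$, or is $F_S$ for some $S$ of size $k$. This is the family whose correlations are computed in \cite[Section 5.1]{KV}.

A statistical algorithm \cite{Kea,FGRVX} submits functions $f$ with values in $[0,1]$. If $f$ has mean $\mu$ under the unknown distribution, the oracle VSTAT$(m)$ may return any number within
\[
\max\Big\{\frac1m,\ \sqrt{\frac{\mu(1-\mu)}{m}}\Big\}
\]
of $\mu$. Algorithms may be adaptive and randomized. They must be correct with probability at least $3/4$ for every input distribution and every valid oracle.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sq}]
Take $r,\shell,u,v$ from Lemma~\ref{lem:shell}, and let $d=\eps(v-u)\ge\eps v/2$. Query the indicator of $(x_i)_{i\in R}\in\shell$ for $\lceil4\eps^{-r}\rceil$ random $r$-sets $R$. Report a planting if some answer exceeds $u+d/2$. Under $F$, every query has mean $u$. Under $F_S$, by (\ref{eq:guess}), with probability at least $1-e^{-2}>3/4$ some $R$ lies in $S$, and that query has mean $u+d$. For both means, the tolerance is at most
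\[
\frac1m+\sqrt{\frac um}+\sqrt{\frac dm}\le\frac d{50}+\frac d5+\frac d{\sqrt{50}}<\frac d2 .
\]
Thus $\SQ(m)\le5(n/k)^{r_*+O(\ln(2+r_*))}$.
\end{proof}

\subsection{A hypercontractive inequality}

From here through Theorem~\ref{thm:general}, $p_0$ and $p_1$ are arbitrary distributions with likelihood ratio $L=dp_1/dp_0$. Norms are taken with respect to $p_0$ or its powers. Let $1<b\le2$ and $q=b/(b-1)\ge2$, and suppose that $\Lambda=\|L\|_b$ is finite. Note that $\Lambda\ge1$. Let $\ell$ be a real number with
\begin{equation}\label{eq:ell}
\ell\ge q,\qquad \eps\,\ell^q\Lambda^{\ell+q}\le1 .
\end{equation}
In particular $\eps\le1/4$.

\begin{lemma}\label{lem:one}
For every function $f\ge0$ of one coordinate,
\[
\big((1-\eps)(\E_0f)^\ell+\eps(\E_1f)^\ell\big)^{1/\ell}\le e^{16(\eps\Lambda)^b}\,\|f\|_q .
\]
\end{lemma}
\begin{proof}
Normalize so that $\|f\|_q=1$. Put $u=\E_0f\le1$, $v=\E_1f$, $d=\|f-u\|_q$ and $\Phi=(1-\eps)u^\ell+\eps v^\ell$. We use the known inequality (see \cite{AJS})
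\[
x^q-u^q-qu^{q-1}(x-u)\ge|x-u|^q\qquad(x,u\ge0,\ q\ge2).
\]
To check it, write the left side as $q(q-1)(x-u)^2\int_0^1(1-s)(u+s(x-u))^{q-2}ds$. Then bound $u+s(x-u)$ below by $s|x-u|$ if $x\ge u$, and by $(1-s)|x-u|$ otherwise. Setting $x=f$ and taking expectations gives $u^q\le1-d^q$. H\"older's inequality gives $v\le\Lambda$, and also $v=u+\E_0[L(f-u)]\le1+\Lambda d$.

If $d>1/(\ell\Lambda)$, then by (\ref{eq:ell}),
\[
\Phi\le u^q+\eps\Lambda^\ell\le1-(\ell\Lambda)^{-q}+\eps\Lambda^\ell\le1 .
\]
If $d\le1/(\ell\Lambda)$, then $\ell d^q/q$ and $\ell\Lambda d$ are at most $1$. So $u^\ell\le e^{-\ell d^q/q}\le1-\ell d^q/(2q)$ and $v^\ell\le e^{\ell\Lambda d}\le1+2\ell\Lambda d$. Using $1-\eps\ge1/2$ and then Young's inequality,
\[
\Phi\le1+\frac\ell4\Big(8\eps\Lambda d-\frac{d^q}q\Big)\le1+\frac{\ell\,(8\eps\Lambda)^b}{4b}\le1+16\ell(\eps\Lambda)^b .
\]
In both cases $\Phi^{1/\ell}\le e^{16(\eps\Lambda)^b}$.
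\end{proof}

\begin{lemma}\label{lem:tensor}
Let $S$ contain each element of $[n]$ independently with probability $\eps$. For every function $f\ge0$ of $n$ coordinates,
\[
\big(\E_S(\E_{G_S}f)^\ell\big)^{1/\ell}\le e^{16n(\eps\Lambda)^b}\,\|f\|_q .
\]
\end{lemma}
\begin{proof}
Keep $\eps$ fixed, put $K=e^{16(\eps\Lambda)^b}$, and induct on the number of coordinates. Let $S'=S\cap[n-1]$. Let $g(S',x_n)$ be the mean of $f$ when its first $n-1$ coordinates are drawn from $G_{S'}$. Then
\[
\big(\E_S(\E_{G_S}f)^\ell\big)^{1/\ell}
\le K\Big(\E_{S'}\big(\E_{x_n\sim p_0}\,g^q\big)^{\ell/q}\Big)^{1/\ell}
\le K\Big(\E_{x_n\sim p_0}\big(\E_{S'}\,g^\ell\big)^{q/\ell}\Big)^{1/q}
\le K^n\|f\|_q .
\]
The three steps are Lemma~\ref{lem:one} in the last coordinate, Minkowski's integral inequality with exponent $\ell/q\ge1$, and the induction hypothesis.
\end{proof}

\subsection{Each query rules out few plantings}

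\begin{theorem}\label{thm:general}
Assume (\ref{eq:ell}). Let $m\ge n$, and suppose that $D:=\eps^{-1}m^{-1/b}\ge16\Lambda$. Then
\[
\SQ(m)\ge\frac{(D/6)^\ell}{2(n+1)} .
\]
\end{theorem}
\begin{proof}
Fix a query $f$ and let $u=\E_Ff$. We bound the fraction of $k$-sets $S$ for which $u$ is an invalid answer under $F_S$. Replacing $f$ by $1-f$, assume that $u\le1/2$. If $u=0$, then $f$ has mean zero under every $F_S$, so assume also that $u>0$.

We have $\|f\|_q\le u^{1/q}$ and $16n(\eps\Lambda)^b\le16(\Lambda/D)^b\le1$. For $S$ as in Lemma~\ref{lem:tensor}, Markov's inequality gives
\[
\Pr\Big(\E_{G_S}f>\frac D2\,u^{1/q}\Big)\le(2e/D)^\ell\le(6/D)^\ell .
\]
The most likely value of $|S|$ is $k$, so $\Pr(|S|=k)\ge1/(n+1)$. Hence the displayed event holds for at most a fraction $\zeta=(n+1)(6/D)^\ell$ of the $k$-sets.

Take any other $k$-set $S$, and let $\mu=\E_{F_S}f$. Both $\E_{G_S}f$ and $u$ lie in $[0,\frac D2u^{1/q}]$. As $q\ge2$,
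\[
|\mu-u|=\eps\,|\E_{G_S}f-u|\le\frac{\eps D}2\,u^{1/q}=\frac{(mu)^{1/q}}{2m}\le\frac12\max\Big\{\frac1m,\sqrt{\frac um}\Big\}.
\]
If $u\le4/m$, this is at most $1/m$. Otherwise $|\mu-u|\le\frac12\sqrt{u/m}\le u/4$. Then $\mu(1-\mu)\ge\frac34u\cdot\frac38\ge u/4$, and so $|\mu-u|\le\sqrt{\mu(1-\mu)/m}$. In both cases $u$ is a valid answer under $F_S$.

The last step is the usual adversary argument \cite{Kea,FGRVX}. Suppose an algorithm makes at most $N$ queries, and let the oracle answer $\E_Ff$ whenever this is valid. For each setting of the algorithm's coins, its run under $F_S$ is the same as its run under $F$ for all but a fraction $N\zeta$ of the sets $S$. Under $F$ it reports a planting with probability at most $1/4$. So $3/4\le1/4+N\zeta$, that is, $N\ge1/(2\zeta)$.
\end{proof}

We now return to the Gaussian pair and optimize over $b$.

\medskip
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sq}]
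Suppose that $r_*(m)\to\infty$. Choose $b=b(n)$ so that the ratio $r$ in (\ref{eq:r}) is at least $r_*(m)-1$. Since $\ln\Lambda=\psi(b)/b$, we have $D=\Lambda^r$. By (\ref{eq:b0}), $b>b_0$. So $q=O(1)$, and $\Lambda\ge\|L\|_{b_0}$, which is a constant larger than $1$. It follows that $D\ge16\Lambda$ for large $n$. From $1\le D\le1/\eps$ we also get $1/\eps\ge\sqrt n$ and $\Lambda\le\eps^{-1/r}$.

Fix $0<\delta<1$ and define $\ell$ by $\Lambda^\ell=\eps^{-(1-\delta)}$. Then $(1-\delta)r\le\ell\le O(\ln n)$, and
\[
\eps\,\ell^q\Lambda^{\ell+q}\le\eps^{\delta-q/r}(\ln n)^{O(1)}\to0 .
\]
Thus (\ref{eq:ell}) holds for large $n$. Since $6\le\Lambda^{O(1)}$ and $2(n+1)\le\eps^{-3}$, Theorem~\ref{thm:general} gives
\[
\SQ(m)\ge\eps^3\Lambda^{(r-O(1))\ell}\ge(n/k)^{(1-\delta)r_*(m)-O(1)} .
\]
As $\delta$ is arbitrary, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sq}]
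Recall that $n/k\ge\sqrt n$ whenever $m\ge n$ and $r_*(m)>0$. By Theorem~\ref{thm:sq}, applied along subsequences, $\SQ(n)$ is polynomially bounded exactly when $r_*(n)$ is bounded. Lemma~\ref{lem:r} with $m=n$, together with monotonicity in $k$, turns this into the conditions of the first item.

For the second item, the numerator in (\ref{eq:r}) is $[\,b(1/\alpha+\delta)-1-\delta\,]_+\ln n$. As $b\uparrow\alpha$, the bracket tends to $(\alpha-1)\delta>0$. So a fixed $b$ close to $\alpha$ gives $r_*=\Omega(\ln n)$. The bound $r_*=O(\ln n)$ was shown in Section~\ref{sec:sub}.
\end{proof}

\begin{thebibliography}{BCCFV10}

\bibitem[AJS04]{AJS} S. Abramovich, G. Jameson and G. Sinnamon. Refining Jensen's inequality. {\it Bull. Math. Soc. Sci. Math. Roumanie}, 47, 2004.

\bibitem[AKS98]{AKS} N. Alon, M. Krivelevich and B. Sudakov. Finding a large hidden clique in a random graph. {\it Random Structures \& Algorithms}, 13:457--466, 1998.

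\bibitem[BBH19]{BBH} M. Brennan, G. Bresler and W. Huleihel. Universality of computational lower bounds for submatrix detection. In {\it COLT}, 2019. arXiv:1902.06916.

\bibitem[BCCFV10]{BCCFV} A. Bhaskara, M. Charikar, E. Chlamt\'a\v{c}, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In {\it STOC}, 2010.

\bibitem[Bec75]{Bec} W. Beckner. Inequalities in Fourier analysis. {\it Ann. of Math.}, 102, 1975.

\bibitem[Bon70]{Bon} A. Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. {\it Ann. Inst. Fourier}, 20, 1970.

\bibitem[CJJ11]{CJJ} T. T. Cai, X. J. Jeng and J. Jin. Optimal detection of heterogeneous and heteroscedastic mixtures. {\it J. Roy. Statist. Soc. Ser. B}, 73, 2011.

\bibitem[CW14]{CW} T. T. Cai and Y. Wu. Optimal detection of sparse mixtures against a given null distribution. {\it IEEE Trans. Inform. Theory}, 60, 2014.

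\bibitem[FGRVX17]{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. {\it J. ACM}, 64(2), 2017.

\bibitem[GS18]{GS} Z. Gao and S. Stoev. Fundamental limits of exact support recovery in high dimensions. arXiv:1811.05124, 2018.

\bibitem[Hay11]{Hay} M. Hayashi. Exponential decreasing rate of leaked information in universal random privacy amplification. {\it IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem[Kea98]{Kea} M. Kearns. Efficient noise-tolerant learning from statistical queries. {\it J. ACM}, 45(6), 1998.

\bibitem[KV16]{KV} R. Kannan and S. Vempala. Chi-squared amplification: identifying hidden hubs. arXiv:1608.03643, 2016. Conference version: The hidden hubs problem, {\it COLT}, PMLR 65:1190--1213, 2017. Numbering refers to the arXiv version.

\bibitem[LMV15]{LMV} J. G. Ligo, G. V. Moustakides and V. V. Veeravalli. Detecting sparse mixtures: rate of decay of error probability. arXiv:1509.07566, 2015.

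\bibitem[OJBH26]{OJBH} M. Oren-Loberman, D. Jerbi, T. Bendory and W. Huleihel. Inhomogeneous submatrix detection. arXiv:2603.09602, 2026.

\end{thebibliography}

\end{document}
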